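# Critical Sobolev Budgets and Branched Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi, Hayase and Kim approximate a measure on $\mathbb R^n$ by the image of a map on an $m$-dimensional domain whose $W^{k,q}$ norm is at most $\ell$, assuming $kq>m$. We ask what becomes of this problem as $q$ decreases to $m/k$. For all $k<m<n$, it becomes a branched transport problem. After division by a multiple of $(kq-m)^{1-k/m}$, the least norm needed to reach a finite set converges to the Gilbert energy, with exponent $1-k/m$, of the best tree under its worst load. We deduce convergence of optimal values and optimal images, and an asymptotic formula for the optimal value at every fixed budget. We also show that the limiting tree is parametrized in a boundary layer, and that for $m\ge 2k$ and positive densities it branches infinitely often.

## 1. Introduction

### 1.1. Motivation

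*A rubber sheet must touch two given points. What shape does it take when spikes are almost free?*

Measure maps from a disk to $\mathbb R^3$ in $W^{1,q}$, with $q$ slightly above $2$. A thin logarithmic spike of height $h$, pulled from a boundary point, has norm about $\sqrt{\pi(q-2)}\,h$. In units of $\sqrt{\pi(q-2)}$, two separate spikes from the origin to $(a,\pm c,0)$ cost $\sqrt{2(a^2+c^2)}$.

A spike can also be pulled from the tip of another. A trunk of length $h_0$ carrying twigs of lengths $h_1,h_2$ turns out to cost
$$h_0+\sqrt{h_1^2+h_2^2}.$$
For $0<c<a$ the best such shape is a Y whose twigs meet at a right angle, and it costs only $a+c$. We show that nothing beats trees of this kind to leading order.

### 1.2. The General Problem

Let $X\subset\mathbb R^m$ and $\Omega\subset\mathbb R^n$, and let $\rho$ be a probability measure on $\Omega$. Write $|\cdot|_q$ for the $\ell^q$ norm of a vector or array. Unmarked distances are Euclidean. Following [9], set
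$$\mathscr J_p(K)=\int\operatorname{dist}(\omega,K)^p\,d\rho(\omega),\qquad \mathscr C_q(f)=\Big(\sum_{|\iota|\le k}\int_X|\partial^\iota f|_q^q\Big)^{1/q},$$
$$J_q(\ell)=\min\{\mathscr J_p(f(X)) : f\in W^{k,q}(X;\Omega),\ \mathscr C_q(f)\le\ell\}.$$
The discrete cost of [9, §5.2] makes sense for any nonempty compact $K\subseteq\Omega$:
$$\mathsf C_q(K)=\inf\{\mathscr C_q(f): f\in W^{k,q}(X;\Omega),\ K\subseteq f(X)\}.$$

Optimizers exist when $kq>m$ [9, §3.1]. When $q>1$ and $kq\le m$, points have zero capacity and the problem degenerates. Our question is how one regime turns into the other.

### 1.3. Branched Transport Interpretation

Put
$$s=\frac mk,\qquad \alpha=1-\frac km,\qquad \beta=\frac km-\frac1n.$$
A *tree* $T$ is a finite rooted tree whose vertices $v$ have positions $y_v\in\Omega$. An edge $e=uv$ has length $h_e=|y_v-y_u|_s$. For a probability measure $\mu$ on the vertices, let $\mu_e$ be the mass separated from the root by $e$. Gilbert's cost of delivering $\mu$ from the root is $\sum_e h_e\mu_e^\alpha$. We charge a tree for its worst load:
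$$\mathsf G(T)=\max_\mu\sum_e h_e\,\mu_e^{\alpha}.\tag{1}$$

A tree *spans* a finite set $F$ if its root is at $0$ and each point of $F$ is the position of a vertex. Let $\mathsf G(F)$ be the infimum of $\mathsf G(T)$ over such trees. For compact $K$, let $\mathsf G(K)$ be the supremum of $\mathsf G(F)$ over finite $F\subseteq K$.

> **Problem (Tree Constraint).** Minimize $\mathscr J_p(K)$ over nonempty compact $K\subseteq\Omega$ with $\mathsf G(K)\le b$. Call the optimal value $J_*(b)$.

### 1.4. Hypotheses

We assume throughout:

- **(H1)** $X$ is the closure of a bounded connected open set with $C^1$ boundary.
- **(H2)** $\Omega$ is compact and convex, has nonempty interior, and contains $0$.
- **(H3)** $1\le k<m<n$ and $q>s$.
- **(H4)** $1\le p<\infty$.

All limits in $q$ are as $q\downarrow s$. The natural unit of budget is
$$\sigma_q=\kappa\,\delta^\alpha,\qquad \delta=\frac{kq-m}{q-1}.$$
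The constant $\kappa=\kappa(m,k)>0$ is defined in §3.1. For $k=1$, $\kappa^m$ is $m/2$ times the volume of the unit $\ell^{m/(m-1)}$ ball of $\mathbb R^m$.

### 1.5. Discussion of Main Results

The first result identifies the discrete cost.

**Theorem A.** *Fix $L>0$. Uniformly over $N\geq 1$ with $\sigma_qN^\beta\le L$ and over $F\subset\Omega$ with at most $N$ points,*
$$\mathsf C_q(F)=\sigma_q\big(\mathsf G(F)+o(N^\beta)\big).$$

In particular, $\mathsf C_q(F)/\sigma_q\to\mathsf G(F)$ for fixed $F$. The largest order of $\mathsf G(F)$ is $N^\beta$, attained by grids. Thus the uniformity extends to budgets of order one.

**Theorem B.** *The functionals $\mathsf C_q/\sigma_q$ $\Gamma$-converge to $\mathsf G$ in the Hausdorff metric. If $\ell_q/\sigma_q\to b\in(0,\infty)$, then $J_q(\ell_q)\to J_*(b)$, and every Hausdorff limit of images of $\ell_q$-optimizers is optimal for $J_*(b)$.*

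Trees also govern the problem when the budget is not rescaled.

**Theorem C.** *Let $\rho$ be absolutely continuous, and put $d=n-s$. There is $\Theta\in(0,\infty)$, depending only on $n,s,p$, such that whenever $\ell_q$ is bounded and $\ell_q/\sigma_q\to\infty$,*
$$J_q(\ell_q)\sim J_*(\ell_q/\sigma_q)\sim\Theta\,\|\rho\|_{L^{d/(d+p)}}\Big(\frac{\sigma_q}{\ell_q}\Big)^{ps/d}.$$

So at each fixed budget $\ell>0$, the optimal value vanishes like $(kq-m)^{p(m-k)/(kn-m)}$. For surfaces in $\mathbb R^3$ with $k=1$ and $p=2$,
$$J_q(\ell)\sim\Theta\,\pi^2\,\|\rho\|_{L^{1/3}}\,(q-2)^2\,\ell^{-4}.$$

The last result describes the optimizers.

**Theorem D.** *Let $b>0$ with $J_*(b)>0$, and let $K$ be optimal for $J_*(b)$.*

1. *If $\ell_q/\sigma_q\to b$, then $\ell_q$-optimizers $f_q$ tend to $0$ uniformly on compact subsets of the interior of $X$.*
2. *$\mathcal H^{m/k}(K)=0$.*
3. *Suppose $m\ge2k$ and $\rho$ is absolutely continuous with support $\Omega$. Each $y\in K$ is the endpoint of a rectifiable path $\gamma:[0,1]\to K$ from $0$ with the following property. For every $\tau<1$, $\rho$-almost no $\omega$ has a nearest point of $K$ on $\gamma([0,\tau])$, and $\gamma([0,\tau])$ has empty interior in $K$. In particular, $K$ is not a finite graph.*

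### 1.6. An Example Application

In the two-step generative scheme of [9, §1.6.1], one first fits $f$ and then transports a latent measure to the closest-point projection of $\rho$ into $X$. In the setting of Theorem D(1) and (3), this second step must push almost all mass towards $\partial X$.

Indeed, pass to a sequence with $f_q(X)\to K$. If $\omega$ projects infinitely often into a fixed compact subset of the interior, then $0$ is a nearest point of $K$ to $\omega$, by (1) of Theorem D. Such $\omega$ form a null set, by (3) of that theorem.

### 1.7. Relationships with Existing Work

**Parametric and non-parametric fitting.** Kobayashi, Hayase and Kim work at fixed $q$. In [9, §1.7.1] they contrast parametrized constraints, which discourage branching, with the length constraint of the average-distance problem [5]. Our results connect the two: at $\alpha=0$, formula (1) would be total length. We know of no earlier study of the critical limit of their problem.

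**Necks.** Logarithmic profiles at the critical exponent are classical; see [1]. The closest precedent for a single edge is the work of Li and Wang [10], in which necks of Sacks–Uhlenbeck maps converge to geodesics that can have positive length. Here we determine the joint cost of many nested necks, for derivatives of any order $k<m$.

**Branched transport.** The energy for a fixed load is due to Gilbert [7]; see [3, 16] for its theory. It is related to Sobolev-type energies in [2, 4, 6, 12]. In those works the network lies in the domain and carries a flux or a topological charge. Here it is the image of the map, and the load is a dual variable.

**Quantization.** Theorem C has the form of Zador's theorem [17]. Analogues are known for the length constraint [11] and for quantization in a branched transport distance [14]. Section 6.2 follows their subdivision method.

## 2. Preliminaries: The Tree Cost

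Constants $C,c>0$ never depend on $q$, $N$, or the map or tree under consideration. We write $\mathsf G(T,h)$ for (1) with arbitrary nonnegative edge weights $h$.

A *schedule* assigns durations $\Delta_e>0$ to the edges, with sum at most $1$ along every path from the root. Its *energy* is $\sum_eh_e^s\Delta_e^{1-s}$.

**Lemma 2.1.** *Let $T_u$ be the subtree formed by $u$ and its descendants. Then*
$$\mathsf G(T_u)^s=\sum_{v\text{ child of }u}\big(h_{uv}+\mathsf G(T_v)\big)^s,\qquad \mathsf G(T)^s=\inf_\Delta\sum_eh_e^s\Delta_e^{1-s}.$$

*Proof.* If $T_v$ receives mass $\mu_v$, the largest resulting cost is $\sum_v\mu_v^\alpha(h_{uv}+\mathsf G(T_v))$. Maximizing by Hölder's inequality gives the recursion.

Let $E_u$ be the infimum of the energies on $T_u$. Rescaling the time left after the first edge gives
$$E_u=\sum_v\inf_{0<\Delta<1}\big[h_{uv}^s\Delta^{1-s}+E_v(1-\Delta)^{1-s}\big]=\sum_v\big(h_{uv}+E_v^{1/s}\big)^s.$$
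This is the same recursion. ∎

We record five consequences.

- **(G1)** By (1), $\mathsf G(T,h)$ is monotone and subadditive in $h$. It is at least the weight of any path from the root.
- **(G2)** Edge-disjoint subtrees satisfy $\sum_i\mathsf G(T_i)^s\le\mathsf G(T)^s$, since schedules restrict to subtrees. In particular $|h|_s\le\mathsf G(T,h)$.
- **(G3)** If $T$ has depth at most $H$, then $\mathsf G(T,h)\le H^\alpha|h|_s$. Take $\Delta_e=1/H$.
- **(G4)** Attaching trees $T_i$ to vertices of $T_0$ gives cost at most $\mathsf G(T_0)+(\sum_{i\ge1}\mathsf G(T_i)^s)^{1/s}$, by (1) and Hölder's inequality.
- **(G5)** Subdividing an edge preserves the cost. Deleting a leaf, or suppressing a non-root vertex with one child, does not increase it. So $\mathsf G(F)$ is attained by a tree with at most $2\#F$ edges.

**Lemma 2.2.**

1. *Every $N$-point subset of $\Omega$ is spanned by a tree with at most $CN$ edges, depth at most $C\log 2N$, and cost at most $CN^\beta$.*
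2. *Let $T_0$ be a subtree of $T$ containing the root. If $N$ vertices of $T$ are at distance at least $r$ from each other and from $T_0$, then $\mathsf G(T)^s\ge\mathsf G(T_0)^s+cNr^s$.*

*Proof.* For the first part we use the dyadic construction of [16]. Take $2^{-j}\operatorname{diam}\Omega$-nets of $\Omega$ with at most $C2^{jn}$ points, starting from $\{0\}$ and stopping once $2^{jn}\ge N$. Attach each net to nearest points of the preceding net, and attach the given set to the last. By (G4) the cost is at most $C\sum_j2^{-j}2^{jn/s}\le CN^\beta$.

For the second part, take the final piece of length $cr$ of the path to each of the $N$ vertices. These pieces are disjoint from each other and from $T_0$. Apply (G5) and (G2). ∎

**Lemma 2.3.** *Suppose $T$ spans $F$, has $M\geq1$ edges, and has lengths $h\le h'+h''$. For each integer $H\ge1$, $F$ is spanned by a tree with at most $CM$ edges, depth at most $H+C\log2M$, and cost at most*
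$$\mathsf G(T,h')+H^\alpha|h''|_s+C(M/H)^\beta.$$

*Proof.* Some residue class of depths modulo $H$ contains at most $M/H$ non-root vertices. Cut $T$ at these vertices into edge-disjoint subtrees of depth at most $H$. Span the cut vertices using Lemma 2.2, and attach the subtrees to that tree. The bound follows from (G1)–(G4) and Minkowski's inequality. ∎

**Lemma 2.4.** *The functional $\mathsf G$ is lower semicontinuous in the Hausdorff metric, and $J_*(b)$ is attained. For $b>0$,*
$$J_*(b)=\inf\{\mathscr J_p(F):F\text{ finite},\ \mathsf G(F)<b\}.$$
*If $J_*(b)>0$, every optimizer has $\mathsf G(K)=b$.*

*Proof.* If each point of a finite set $F$ is within $r$ of $K$, then (G4) gives
$$\mathsf G(K\cup F)\le\mathsf G(K)+Cr(\#F)^{1/s}.\tag{2}$$
This implies lower semicontinuity, and existence follows by compactness. For the formula, approximate $K$ by finite subsets and use $\mathsf G(\lambda F)\le\lambda\mathsf G(F)$ for $0<\lambda<1$.

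If $\mathscr J_p(K)>0$, choose $\omega\in\operatorname{supp}\rho\setminus K$ and a nearest point $y\in K$. Adding any point of $(y,\omega]$ strictly lowers $\mathscr J_p$. By (2), this costs arbitrarily little. ∎

## 3. The Cost of a Neck

### 3.1. The Constant $\kappa$

Write $\nabla^ju=(\partial^\iota u)_{|\iota|=j}$. The $L^t$ norm of an array uses the $\ell^t$ norm of its entries, and $t'$ is the conjugate exponent.

Let $\mathcal W$ consist of the functions $w\in C^\infty(\mathbb R^m\setminus\{0\})$ satisfying $w(\lambda z)=w(z)+\log\lambda$ for $\lambda>0$. For a unit vector $\xi$, set $\Sigma(\xi,\eta)=\{\zeta\in S^{m-1}:\zeta\cdot\xi>\eta\}$. Define
$$\kappa_\eta=\inf_{\xi}\inf_{w\in\mathcal W}\|\nabla^kw\|_{L^{s-\eta}(\Sigma(\xi,\eta))},\qquad\kappa=\kappa_0.$$
For $k=1$ we have $1=z\cdot\nabla w\le|z|_{m'}|\nabla w|_m$, with equality for $\log|z|_{m'}$. Smooth approximation of this function gives the value stated in §1.4.

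**Lemma 3.1.** *We have $\kappa>0$ and $\liminf_{\eta\downarrow0}\kappa_\eta\ge\kappa$.*

*Proof.* Take $0\le\eta_j\to0$, $\xi_j\to\xi$ and $w_j\in\mathcal W$ whose norms above tend to $a<\infty$. It suffices to show that $a>0$ and $a\ge\kappa$.

Let $U=\{z\cdot\xi>0\}$ and fix $1<t<s$. By homogeneity and Poincaré's inequality, a subsequence of $w_j-P_j$ converges weakly in $W^{k,t}_{\rm loc}(U)$, for some polynomials $P_j$ of degree less than $k$. Since $z\cdot\nabla w_j=1$, the polynomials $z\cdot\nabla P_j$ converge. Hence so do the nonconstant parts of the $P_j$, and we may take the $P_j$ constant.

The limit $w$ is $\log|z|$ plus a $0$-homogeneous function. Apply lower semicontinuity on smaller caps with exponents below $s$, then let the caps and exponents increase. This gives $\|\nabla^kw\|_{L^s(\Sigma(\xi,0))}\le a$. No polynomial satisfies $z\cdot\nabla w=1$, so $a>0$.

A half-annulus is a Lipschitz domain, so $w$ belongs to $W^{k,s}$ there, and hence on the hemisphere. Approximating it in that space by smooth functions on the sphere gives $\kappa\le a$. ∎

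### 3.2. A Calibration

Fix a small $\eta>0$ with $\kappa_\eta>0$ and $t:=s-\eta>1$.

**Lemma 3.2.** *For each unit vector $\xi$ there is an array $V_\xi$, homogeneous of degree $k-m$ and vanishing outside the cone over $\Sigma(\xi,\eta)$, such that $\|V_\xi\|_{L^{t'}(S^{m-1})}\le1/\kappa_\eta$ and*
$$u(0)=\int_{\mathbb R^m}V_\xi\cdot\nabla^ku$$
*for all compactly supported $u\in W^{k,q}(\mathbb R^m)$.*

*Proof.* The set $\nabla^k\mathcal W$ is an affine subspace of $L^t(\Sigma(\xi,\eta))$ at distance at least $\kappa_\eta$ from $0$. By Hahn–Banach there is $V_\xi$ on the cap, with the stated norm bound, such that $\int V_\xi\cdot\nabla^kw=-1$ for all $w\in\mathcal W$. Extend it by zero and by homogeneity.

If $u\in C_c^\infty$ and $u(0)=1$, then
$$w(z)=\int_0^\infty\big(\mathbf 1_{r<1}-u(rz)\big)\frac{dr}r$$
belongs to $\mathcal W$, and $\nabla^kw(\zeta)=-\int_0^\infty r^{k-1}\nabla^ku(r\zeta)\,dr$. Polar coordinates give the identity for this $u$.

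Finally,
$$(k-m)q'+m=\delta>0,\tag{3}$$
so $V_\xi\in L^{q'}_{\rm loc}$. The general case follows by linearity and density. ∎

### 3.3. The Neck Inequality

By (H1), for all sufficiently small $r_0\le1$, each $x\in X$ has a unit vector $\xi$ with
$$x+r\zeta\in X\qquad\text{for }0\le r\le r_0,\ \zeta\in\Sigma(\xi,\eta).\tag{4}$$
Here and in §4, constants may depend on $\eta$ and $r_0$.

Extend $f\in W^{k,q}(X;\Omega)$ to $\mathbb R^m$ by Stein's operator, which is bounded on every $W^{k,r}$ [15, Ch. VI]. The Sobolev inequality for $W^{k,s}$ gives
$$\|\nabla^jf\|_{L^{m/j}(\mathbb R^m)}\le C\mathscr C_q(f),\qquad1\le j\le k.\tag{5}$$
For $x\in X$ and $0<R\le r_0$, define
$$\bar f(x,R)=\operatorname*{avg}_{X\cap B(x,R)}f,\qquad a_j(x,R)=R^j\Big(\operatorname*{avg}_{B(x,2R)}|\nabla^jf|^t\Big)^{1/t},\qquad a=\sum_{j=1}^ka_j.$$
Set $\bar f(x,0)=f(x)$ and $a(x,0)=0$. By convexity, $\bar f$ takes values in $\Omega$. Since $|X\cap B(x,R)|\ge cR^m$, Poincaré's inequality gives
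$$|\bar f(x,R)-\bar f(x',R/2)|\le Ca(x,R)\qquad\text{if }x'\in X,\ |x-x'|\le R.\tag{6}$$

**Lemma 3.3.** *Given $\varepsilon\in(0,1)$, choose $\eta$ small enough and then $q$ close enough to $s$. For $x\in X$ and $0\le r<R\le r_0$,*
$$|\bar f(x,R)-\bar f(x,r)|_s\le\frac{1+\varepsilon}{\sigma_q}(R^\delta-r^\delta)^{1/q'}E^{1/q}+C\big(a(x,R)+a(x,r)\big),$$
*where $E$ is the integral of $|\nabla^kf|_q^q$ over $X\cap\{r<|z-x|<R\}$. If $B(x,r_0)\subseteq X$, then $E$ may be replaced by $E/2$.*

*Proof.* Let $V=V_\xi$, with $\xi$ as in (4). Choose $\chi\in C_c^\infty(B(0,2))$ equal to $1$ on $B(0,1)$. Apply Lemma 3.2 to each component of $u(z)=\chi(z/R)\big(f(x+z)-\bar f(x,R)\big)$.

By Hölder's inequality, the region $R<|z|<2R$ contributes at most $CR^k(\operatorname{avg}_{B(0,2R)}|\nabla^ku|^t)^{1/t}$. By the Leibniz rule and Poincaré's inequality, this is at most $Ca(x,R)$. Thus
$$\Big|f(x)-\bar f(x,R)-\int_{|z|<R}V(z)\cdot\nabla^kf(x+z)\,dz\Big|\le Ca(x,R).$$
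Compare this with the same estimate at $r$. By Hölder's inequality and (3), the integral over the annulus has $\ell^s$ norm at most
$$n^{1/s-1/q}\,\|V\|_{L^{q'}(S^{m-1})}\Big(\frac{R^\delta-r^\delta}{\delta}\Big)^{1/q'}E^{1/q}.$$
Here $\|V\|_{L^{q'}}\le C(m,k)^{1/t-1/q}/\kappa_\eta$. Also $\delta^{1/q'-\alpha}\to1$, because $1/q'-\alpha=1/s-1/q=O(\delta)$. Lemma 3.1 now gives the first claim.

For the second, use $V=(V_\xi+V_{-\xi})/2$. The two cones are disjoint, so the bound on $\|V\|_{L^{q'}}$ improves by the factor $2^{-1/q}$. ∎

## 4. From Maps to Trees

In Lemma 3.3, the quantity $R^\delta$ plays the role of time. We now arrange disjoint annuli into a tree on which these times form a schedule.

**Proposition 4.1.** *Let $\varepsilon\in(0,1)$, and let $q$ be close enough to $s$. If $F\subseteq f(X)$ has at most $N$ points, then for every integer $H\ge1$,*
$$\mathsf G(F)\le\Big[\frac{(1+\varepsilon)(C_\varepsilon N)^{1/s-1/q}}{\sigma_q}+C_\varepsilon H^\alpha N^{(k-1)/m}\log2N\Big]\mathscr C_q(f)+C_\varepsilon(N/H)^\beta.$$

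*Proof.* **Step 1: the tree.** We use a compressed tree of nets, as in [8]. Choose $P\subset X$ with $f(P)=F$ and $\#P\le N$. Put $R_l=2^{-l}r_0$, and choose nested maximal $R_l$-separated sets $P_0\subseteq P_1\subseteq\dots\subseteq P$.

The vertices are a root and the pairs $(x,l)$ with $x\in P_l$. The root is the parent of each $(x,0)$. The parent of $(x',l+1)$ is $(x,l)$, where $x$ is a nearest point of $P_l$ to $x'$. Thus $|x-x'|<R_l$, and every vertex has at most $C$ children. Place the root at $0$ and $(x,l)$ at $\bar f(x,R_l)$.

Call $(x,l)$ *quiet* if no point of $P$ has distance in $[R_l/4,2R_l]$ from $x$, and *busy* otherwise. The only child of a quiet vertex $(x,l)$ is $(x,l+1)$.

The annuli $\{R_l/2<|z-x|<R_l\}$ of quiet vertices are disjoint. To see this, suppose those of $(x,l)$ and $(x',l')$ share a point $z$, with $l\le l'$ and $x\ne x'$. Then $|x-x'|<2R_l$, so $R_{l'}\le|x-x'|<R_l/4$. This forces $|z-x|<R_l/2$, a contradiction.

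There are at most $CN$ busy vertices. Indeed, if $(x,l)$ is busy, some $x'\in P_{l+3}$ satisfies $0<|x-x'|<4R_l$. With $P_{-1}=P_{-2}=\varnothing$, one of $x,x'$ therefore lies in $P_{l+3}\setminus P_{l-2}$. Charge $(x,l)$ to that point. Each point is charged on at most five levels, and at most $C$ times per level.

Replace each maximal run $(x,l),\dots,(x,l'-1)$ of quiet vertices by one *long edge* from $(x,l)$ to $(x,l')$. If the run is infinite, end it at a leaf $(x,\infty)$ placed at $f(x)$, and put $R_\infty=0$. The resulting tree $T$ spans $F$ and has at most $CN$ edges.

**Step 2: the main term.** For a long edge $e$, let $\Delta_e=R_l^\delta-R_{l'}^\delta$, and let $E_e$ be the energy $E$ of its annulus. The $\Delta_e$ sum to at most $1$ along every path from the root. By disjointness, $\sum_eE_e\le\mathscr C_q(f)^q$.

Lemma 3.3 and (6) give $h\le h'+h''$ with the following weights. On long edges,
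$$h'_e=(1+\varepsilon)\,\sigma_q^{-1}\Delta_e^{1/q'}E_e^{1/q},$$
and $h'_e=0$ elsewhere. On edges at the root, $h''_e=C\mathscr C_q(f)$. On every other edge, $h''_{uv}=C(a(u)+a(v))$, where $a(v)=a(x,R_l)$ for $v=(x,l)$.

Every load $\mu$ satisfies $\sum_e\Delta_e\mu_e\le1$, the sum being over long edges. Since $\Delta_e^{1/q'}\le\Delta_e^\alpha$, Hölder's inequality gives
$$\mathsf G(T,h')\le\frac{1+\varepsilon}{\sigma_q}\Big(\sum_eE_e^{s/q}\Big)^{1/s}\le\frac{(1+\varepsilon)(CN)^{1/s-1/q}}{\sigma_q}\Big(\sum_eE_e\Big)^{1/q}.\tag{7}$$

**Step 3: the errors.** This is a Carleson embedding argument. To each vertex $v=(x,l)$ of $T$ with $l<\infty$, assign the cube $Q_v\ni x$ of side $R_l$ in the dyadic grid scaled by $r_0$. Each cube is used at most $C$ times.

For any cube $Q$ of the grid,
$$\sum_{Q_v\subseteq Q}|Q_v|\le C\log(2N)\,|Q|.$$
Indeed, each generation contributes at most $C|Q|$, and the cubes of volume less than $|Q|/N$ contribute at most $C|Q|$ altogether.

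Let $g=|\nabla^jf|^t$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. If the average of $g$ over $B(x,2R_l)$ exceeds $\lambda$, then $Q_v\subseteq\{\mathcal Mg>c\lambda\}$. Applying the preceding bound to the maximal such cubes shows that their volumes, over all such $v$, sum to at most $C\log(2N)\,|\{\mathcal Mg>c\lambda\}|$.

Integrate against $\lambda^{m/(jt)-1}d\lambda$. Since $m/(jt)>1$, the maximal theorem gives
$$\sum_va_j(v)^{m/j}\le C\log(2N)\int|\nabla^jf|^{m/j}.$$
Passing from the $\ell^{m/j}$ norm to the $\ell^s$ norm loses at most $(CN)^{(k-j)/m}$. With (5), we obtain
$$|h''|_s\le CN^{(k-1)/m}\log(2N)\,\mathscr C_q(f).\tag{8}$$
Insert (7) and (8) into Lemma 2.3. ∎

## 5. From Trees to Maps

**Proposition 5.1.** *Fix $c_0>0$. Uniformly over trees $T$ rooted at $0$ with $M\le\delta^{-c_0}$ edges and depth at most $\delta^{-1/2}$, there is a smooth $f:X\to\Omega$ whose image is the union of the segments of $T$ and which satisfies*
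$$\mathscr C_q(f)\le(1+o(1))\,\sigma_q\,\mathsf G(T).$$

*Proof.* We may assume $\mathsf G(T)>0$. Fix $0<\varepsilon<1/12$. Choose $\xi$, $w\in\mathcal W$ and $\eta>0$ with
$$\|\nabla^kw\|_{L^s(\Sigma(\xi,-\eta))}<(1+\varepsilon)\kappa.$$
Let $x_0$ minimize $x\cdot\xi$ on $X$, so that $\xi$ is the inner normal at $x_0$. In a small ball $B(x_0,r_0)$, with $r_0\le1$, the boundary is a $1$-Lipschitz graph over $\xi^\perp$. We may also arrange that, within this ball, every direction from a boundary point to a point of $X$ lies in $\Sigma(\xi,-\eta)$.

**Step 1: the profiles.** Take a schedule $\Delta^0$ with energy at most $(1+\varepsilon)\mathsf G(T)^s$, and put
$$\Delta_e=(1-2\varepsilon)\Delta_e^0+\varepsilon\sqrt\delta.$$
Set $\tau=1$ at the root and $\tau_v=\tau_u-\Delta_{uv}$ along edges. Then $\varepsilon\le\tau_v\le1$. Write $R_v=\tau_v^{1/\delta}$.

Choose a smooth nonincreasing $g$ that equals $1$ on $(-\infty,\varepsilon]$, vanishes on $[1-\varepsilon,\infty)$, and satisfies $|g'|\le1+4\varepsilon$. For an edge $uv$ and a center $x_v$ to be chosen, define
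$$\phi_v(x)=g\Big(\frac{\exp(\delta\,w(x-x_v))-\tau_v}{\Delta_{uv}}\Big),\qquad\phi_v(x_v)=1.$$
Put $\Lambda=\exp(-\sup_{S^{m-1}}|w|)\,(1+\varepsilon^2\sqrt\delta)^{1/\delta}$. Then
$$\phi_v=1\ \text{ on }B(x_v,\Lambda R_v),\qquad\phi_v=0\ \text{ outside }U_v:=B(x_v,R_u/\Lambda).$$
The number $\Lambda$ grows faster than every power of $1/\delta$.

**Step 2: the centers.** Give the root the center $x_0$. Place the centers of the children of $u$ on $\partial X$, over points of a line in $\xi^\perp$ that start below $x_u$ and are spaced $3R_u/\Lambda$ apart. This is possible because $m\ge2$.

The balls $U_v$ of siblings are disjoint. Since $M/\Lambda\to0$, they lie in $B(x_u,r_0R_u/2)$, where $\phi_u=1$ if $u$ is not the root. By induction, all the balls lie in $B(x_0,r_0/2)$. Define
$$f=\sum_{uv}(y_v-y_u)\,\phi_v.$$

At any $x$, the vertices with $\phi_v(x)>0$ form a path from the root, and all but the last have $\phi_v(x)=1$. Thus $f(x)$ lies on $T$, and the sets $\{0<\phi_v<1\}$ are disjoint. Each $\phi_v$ takes every value in $(0,1)$ on the connected set $X$. So the compact set $f(X)$ contains every segment.

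**Step 3: the norm.** Write $x-x_v=r\zeta$ and $\tau=\exp(\delta w(r\zeta))$. The derivatives of $\phi_v$ vanish unless $\tau_v<\tau<\tau_u$. Since $\delta/\Delta_{uv}\le\sqrt\delta/\varepsilon$, the chain rule gives, for $1\le|\iota|\le k$,
$$|\partial^\iota\phi_v|\le\frac{\delta\tau}{\Delta_{uv}}\Big((1+4\varepsilon)|\partial^\iota w(\zeta)|+C_\varepsilon\sqrt\delta\Big)r^{-|\iota|}.$$
Along each ray, $r^{m-1-kq}\,dr=(1+o(1))\,\delta^{-1}\tau^{-q}\,d\tau$. Only directions in $\Sigma(\xi,-\eta)$ meet $X$. Hence, for $q$ close to $s$,
$$\|\nabla^k\phi_v\|_{L^q(X)}\le(1+C\varepsilon)\,\kappa\,(\delta/\Delta_{uv})^{1/q'}\le(1+C\varepsilon)\,\sigma_q\,\Delta_{uv}^{-\alpha},$$
with $C$ independent of $\varepsilon$. By disjointness and $|\cdot|_q\le|\cdot|_s$,
$$\|\nabla^kf\|_{L^q(X)}\le(1+C\varepsilon)\sigma_q\Big(\sum_eh_e^s\Delta_e^{1-s}\Big)^{1/s}\le(1+C\varepsilon)\,\sigma_q\,\mathsf G(T).$$

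Derivatives of orders $1,\dots,k-1$ gain a factor $r\le1/\Lambda$, so they are negligible. Finally, $|f|_s\le\mathsf G(T)$, and $f$ vanishes outside a set of measure at most $CM\Lambda^{-m}$. Thus $\|f\|_{L^q}=o(\sigma_q)\mathsf G(T)$. Let $\varepsilon\to0$. ∎

## 6. Convergence and Asymptotics for $J$

### 6.1. Proofs of Theorems A and B

*Proof of Theorem A.* Fix $H$. Apply Lemma 2.3, with $h''=0$, to an optimal tree for $F$ with at most $2N$ edges. Since $N$ is at most a power of $1/\delta$, Proposition 5.1 applies to the result and gives
$$\mathsf C_q(F)/\sigma_q\le(1+o(1))\big(\mathsf G(F)+C(N/H)^\beta\big).$$

Because $m<n$, we have $(k-1)/m<\beta$. Therefore $\sigma_qN^{(k-1)/m}\log2N\to0$ uniformly in the stated range. Also $N^{1/s-1/q}\to1$. Proposition 4.1 gives
$$\mathsf G(F)\le(1+\varepsilon+o(1))\,\mathsf C_q(F)/\sigma_q+C_\varepsilon(N/H)^\beta.$$
Use $\mathsf G(F)\le CN^\beta$, then let $q\downarrow s$, $H\to\infty$ and $\varepsilon\to0$, in that order. ∎

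*Proof of Theorem B.* Suppose $K_q\to K$, and let $F\subseteq K$ be finite. Choose $F_q\subseteq K_q$ with $\#F_q\le\#F$ and $F_q\to F$. Lemma 2.4 and Theorem A give
$$\mathsf G(F)\le\liminf\mathsf G(F_q)\le\liminf\mathsf C_q(K_q)/\sigma_q.$$
Taking the supremum over $F$ proves the lower bound. Finite subsets of $K$ that become dense sufficiently slowly give a recovery sequence.

Every Hausdorff limit $K$ of optimal images now satisfies $\mathsf G(K)\le b$. By compactness and continuity of $\mathscr J_p$, we get $\liminf J_q(\ell_q)\ge J_*(b)$.

Conversely, a finite set with $\mathsf G(F)<b$ eventually has $\mathsf C_q(F)<\ell_q$. So $\limsup J_q(\ell_q)\le J_*(b)$ by Lemma 2.4. It follows that each such $K$ is optimal. ∎

### 6.2. Large Tree Budgets

Write $\|\rho\|$ for the $L^{d/(d+p)}$ quasi-norm. Put $r=b^{-s/d}$, so that $b^s=r^{-d}$ and $b=r^{-n\beta}$.

**Proposition 6.1.** *For absolutely continuous $\rho$, we have $r^{-p}J_*(b)\to\Theta\|\rho\|$ as $b\to\infty$.*

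*Proof.* We allow $\rho$ to be any nonnegative integrable density. Let $Z_-(\rho)$ and $Z_+(\rho)$ be the lower and upper limits of $r^{-p}J_*(b)$. Define $\Theta$ as $Z_-$ for Lebesgue measure on $\Omega=[0,1]^n$.

By Lemma 2.2, an $r$-net costs at most $Cb$, so these limits are finite. The same lemma shows that a set of cost at most $b$ has at most $C+C\lambda^{-s}r^{-n}$ points that are $\lambda r$-separated. Its $\lambda r$-neighborhood therefore has volume at most $C\lambda^d+o(1)$. Taking $\lambda$ small gives $\Theta>0$.

**Step 1: reduction to step functions.** Adding an $Ar$-net to a competitor costs at most $CA^{-n\beta}b$ and bounds all distances by $Ar$. Hence
$$Z_\pm(\rho')\le(1+CA^{-n\beta})^{ps/d}\big(Z_\pm(\rho)+A^p\|\rho-\rho'\|_{L^1}\big).$$
So $Z_\pm$ are continuous in $L^1$, as is $\|\rho\|$. We may therefore assume $\rho=\sum_{i=1}^I\rho_i\mathbf 1_{Q_i}$, with $\rho_i>0$ and disjoint closed axis-parallel cubes $Q_i\subseteq\Omega$. Hölder's inequality gives
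$$\min\Big\{\sum_i\rho_i|Q_i|\lambda_i^p:\ \lambda_i>0,\ \sum_i|Q_i|\lambda_i^{-d}\le1\Big\}=\|\rho\|.\tag{9}$$

**Step 2: the upper bound.** For arbitrarily large $b_1$, the unit cube contains a tree of cost at most $b_1$ whose vertices have objective at most $(\Theta+\varepsilon)r_1^p$, where $r_1=b_1^{-s/d}$.

Take optimal $\lambda_i$ in (9). Divide $Q_i$ into equal cubes of side $(1+o(1))\lambda_ir/r_1$, and put a scaled copy of this tree in each. Their vertices have objective at most $(\Theta+\varepsilon+o(1))\|\rho\|r^p$. The $s$-th powers of their costs sum to at most $(1+o(1))b^s$.

There are at most $C_\rho(r_1/r)^n$ roots, which can be spanned at cost $C_\rho b/b_1$. By (G4),
$$Z_+(\rho)\le(1+C_\rho/b_1)^{ps/d}(\Theta+\varepsilon)\|\rho\|.$$
Let $b_1\to\infty$ and $\varepsilon\to0$.

**Step 3: the lower bound.** Let $K$ be optimal, and take a maximal $\varepsilon r$-separated subset $F\subseteq K$. It is spanned by a tree of cost at most $b$ with $M\le C_\varepsilon r^{-n}$ edges. By (G2), the total length is at most $M^\alpha b\le C_\varepsilon r^{1-n}$.

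Average over concentric cubes $Q_i'\subseteq Q_i$ whose sides are shorter by at most $\sqrt r$. For one of them, only $O(r^{1/2-n})$ edges have exactly one endpoint in $Q_i'$. The vertices in $Q_i'$, with the edges between them, thus form $o(r^{-n})$ subtrees. Let $b_i^s$ be the sum of the $s$-th powers of their costs. By (G2), $\sum_ib_i^s\le b^s$.

Let $F_i$ consist of these vertices and an $\varepsilon r$-net of $\partial Q_i'$. Then
$$\operatorname{dist}(\omega,F_i)\le\operatorname{dist}(\omega,K)+2\varepsilon r\qquad(\omega\in Q_i').$$
By Lemma 2.2 and (G4), $F_i$ can be spanned inside $Q_i'$, from its corner, at cost $b_i+o(b)$.

Define $\lambda_i$ by $|Q_i|\lambda_i^{-d}=(b_i/b)^s+\varepsilon/I$. Rescaling $Q_i'$ to the unit cube and using the definition of $\Theta$ gives
$$\int_{Q_i'}\operatorname{dist}(\omega,F_i)^p\,d\omega\ge(\Theta-o(1))\,|Q_i|\,(\lambda_ir)^p.$$
Since $\sum_i|Q_i|\lambda_i^{-d}\le1+\varepsilon$, equation (9) and Minkowski's inequality yield
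$$Z_-(\rho)^{1/p}+2\varepsilon\|\rho\|_{L^1}^{1/p}\ge(1+\varepsilon)^{-1/d}\big(\Theta\|\rho\|\big)^{1/p}.$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem C.* Put $b=\ell_q/\sigma_q$ and fix $\varepsilon\in(0,1)$. Every compact $Y\subseteq\Omega$ contains an $\varepsilon r$-net $F$ with $N\le C_\varepsilon r^{-n}$ points, and $\mathscr J_p(F)^{1/p}\le\mathscr J_p(Y)^{1/p}+\varepsilon r$.

Since $\sigma_qN^\beta\le C_\varepsilon\ell_q$ is bounded, Theorem A gives $\mathsf C_q(F)/\sigma_q=\mathsf G(F)+o(b)$. Apply this first to an optimal image for $J_q(\ell_q)$, and then to an optimal set for $J_*((1-\varepsilon)b)$. For $q$ close to $s$,
$$J_*((1+\varepsilon)b)^{1/p}-\varepsilon r\le J_q(\ell_q)^{1/p}\le J_*((1-\varepsilon)b)^{1/p}+\varepsilon r.$$
Divide by $r$, apply Proposition 6.1, and let $\varepsilon\to0$. ∎

## 7. Properties of Optimizers

We prove the three parts of Theorem D in turn.

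### 7.1. The Boundary Layer

Suppose that along a sequence $|f_q(x_q)|_s\ge c_1>0$, with the points $x_q$ bounded away from $\partial X$. We may assume $f_q(X)\to K'$. Theorem B and Lemma 2.4 give $\mathsf G(K')=b$.

Fix a finite $F\subseteq K'$ and $\varepsilon\in(0,1)$. Run the proof of Proposition 4.1 with $3r_0<\inf_q\operatorname{dist}(x_q,\partial X)$. Let $P$ consist of $x_q$ and of $\#F$ points whose images converge to $F$. The number of edges is bounded, and $h''\to0$ by (8).

Let $E^\circ$ be the total energy of the long edges whose centers $x$ satisfy $B(x,r_0)\subseteq X$. Every ancestor of $(x_q,\infty)$ other than the root has its center within $2r_0$ of $x_q$. So all long edges on the path to this leaf are counted in $E^\circ$. Hölder's inequality along that path gives
$$c_1\le2\sigma_q^{-1}(E^\circ)^{1/q}+o(1).$$

By the last assertion of Lemma 3.3, the energies counted in $E^\circ$ may be halved in (7). Passing to the limit,
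$$\mathsf G(F)^s\le(1+\varepsilon)^s\Big(b^s-\tfrac12(c_1/2)^s\Big).$$
Letting $\varepsilon\to0$ and taking the supremum over $F$ gives $\mathsf G(K')<b$, a contradiction. ∎

### 7.2. The Size of the Limit

Choose a finite $F_0\subseteq K$ with $\mathsf G(F_0)^s>\mathsf G(K)^s-\varepsilon$. For $r\le1$, let $S_r$ be a maximal $r$-separated subset of $K$, and take an optimal tree for $F_0\cup S_r$.

The paths to $F_0$ form a subtree $T_0$ of length at most $b\,\#F_0$. So at most $C_{F_0}/r$ points of $S_r$ lie within $r$ of $T_0$. Lemma 2.2 gives
$$c\,(\#S_r-C_{F_0}/r)\,r^s\le\mathsf G(K)^s-\mathsf G(F_0)^s<\varepsilon.$$
Since $s>1$ and $\varepsilon$ is arbitrary, $r^s\#S_r\to0$. Hence $\mathcal H^s(K)=0$. ∎

### 7.3. Infinite Branching

Now $s\ge2$. We compare the cost of a short twig with its benefit, as is done for average-distance minimizers in [13].

**Step 1: twigs are cheap.** Let finite sets $F_j\ni y$ increase to a dense subset of $K$. Span them by trees with schedules of energy at most $b^s+1/j$. Let $\gamma_j$ follow the path to $y$ according to the schedule, and then rest until time $1$. These paths are bounded in $W^{1,s}$, so a subsequence converges uniformly to a rectifiable path $\gamma$ from $0$ to $y$.

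Attach a point $z\in\Omega$ at $\gamma_j(\tau)$ by an edge of duration $1-\tau$. Lemmas 2.1 and 2.4 give
$$\mathsf G(K\cup\{z\})^s\le b^s+(1-\tau)^{1-s}|z-\gamma(\tau)|_s^s.$$
Taking $z=\gamma(\tau)$ shows that $\gamma(\tau)\in K$, since $K$ is optimal and $\rho$ has full support.

Fix $\tau<1$ and put $Y=\gamma([0,\tau])$. A dilation by a factor $1-O(\operatorname{dist}(z,Y)^s)$ brings $K\cup\{z\}$ back within budget. Optimality therefore implies
$$\mathscr J_p(K)-\mathscr J_p(K\cup\{z\})\le C\operatorname{dist}(z,Y)^2\qquad(z\in\Omega).\tag{10}$$

**Step 2: mass on $Y$ would make a twig worthwhile.** Suppose the points $\omega$ having a nearest point of $K$ in $Y$ form a set of positive $\rho$-measure. By §7.2, $\rho(K)=0$. So there is $\omega_0\in\Omega$, with $R=\operatorname{dist}(\omega_0,K)>0$, such that the part $A$ of this set in $B(\omega_0,R/2)$ has positive measure.

Parametrize $Y$ by a $1$-Lipschitz path $\psi$ on a compact interval. For $\omega\in A$, let $u(\omega)$ be the least parameter of a nearest point. This is a Borel function. Put $\nu=u_\#(\rho|_A)$.

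Given a parameter $u_0$, take $z=\psi(u_0)+h(\omega_0-\psi(u_0))\in\Omega$. For fixed $M>0$, and for $\omega\in A$ with $u=u(\omega)$ satisfying $|u-u_0|\le Mh$, expanding the square gives
$$|\omega-z|^2-|\omega-\psi(u)|^2\le-2\langle\omega-\psi(u),\,\psi(u_0)-\psi(u)\rangle-R^2h+O_M(h^2).\tag{11}$$
If the first term on the right is at most $R^2h/4$ for all these $\omega$, and $h$ is small, then the left side of (10) is at least
$$c\,h\,\nu([u_0-Mh,u_0+Mh]),\tag{12}$$
with $c$ independent of $M$.

Suppose first that $\nu$ has a singular part. Choose $u_0$ where its symmetric derivative is infinite, and take $M$ small enough to control the first term in (11). Then (12) contradicts (10) as $h\to0$.

Suppose instead that $\nu$ is absolutely continuous. For almost every $\omega\in A$, the parameter $u(\omega)$ is an interior point of differentiability of $\psi$, and $\omega-\psi(u)\perp\psi'(u)$. By Egorov's theorem we may shrink $A$, keeping positive measure, so that this differentiability is uniform. The first term in (11) is then $o(h)$ for every fixed $M$. Choose $u_0$ where the new $\nu$ has positive derivative. For large $M$, (12) again contradicts (10).

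**Step 3: the topology.** If $Y$ contained $K\cap B(x,2r)$ for some $x\in K$, every point of $\Omega\cap B(x,r)$ would have a nearest point in $Y$. This contradicts Step 2, so $Y$ has empty interior in $K$.

Since $\mathsf G(K)=b>0$, we can choose $y\ne0$. Then $Y$ is a nondegenerate continuum for $\tau$ close to $1$. In a finite graph every nondegenerate subcontinuum has interior points, so $K$ is not a finite graph. ∎

## 8. Conclusion

For $k<m$, a nearly critical Sobolev budget is a budget for branched transport with exponent $1-k/m$. The latent dimension and the order of differentiation enter the limit only through their ratio and the unit $\sigma_q$. The shape of $X$ does not enter at all.

We have not computed $\Theta$, and we have not excluded that distinct branches of a limiting optimizer touch. The case $k=m$ is also left open. There the unit of budget no longer tends to zero, so surfaces and trees can compete at the same order.
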